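# Restarts can beat backtracking by any power: a rigorous comparison of ordered DPLL and its stop-and-restart version on the random Satisfiability problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare one complete run of DPLL with stop-and-restart resolution on a typical instance of random $k$-SAT, $k\ge3$. The algorithm uses unit propagation and splits the variables in a random order, with random first values, redrawn for each run. Let $\alpha_L$ be the ratio of clauses per variable above which its first descent fails ($8/3$ for $k=3$). For every $K$, on an interval of ratios just above $\alpha_L$, restarting at the first contradiction takes exponential time, but at most the $K$-th root of the time of a complete run. At every ratio above $\alpha_L$, restarts with suitable, possibly exponential, cut-offs save an exponential factor. For large $k$ and ratios close to the satisfiability threshold, however, restarting at the first contradiction is exponentially slower than backtracking.

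---

A search procedure that meets a contradiction can revise its latest choices, or discard all of them and begin again. The second option is often much faster in experiments [1,2]. This is easy to understand when a constant fraction of the runs are short. It is less clear what to expect when short runs are exponentially rare, since both options then have an exponential cost and two unknown exponents must be compared.

In this letter we compare these exponents for random Satisfiability. The main argument computes neither of them. It relates both to the branch of the search tree that ends in a solution.

An instance $F$ of random $k$-SAT consists of $\lfloor\alpha N\rfloor$ independent uniform clauses, each on $k\ge3$ distinct variables out of $N$. We study the Davis–Putnam–Logemann–Loveland (DPLL) procedure with the *ordered* rule. A run draws a *seed*: independently for each variable $x$, a clock $t_x$, exponential with mean one, and a uniform preferred value $v_x$. Unit clauses are propagated. When none is left, DPLL splits on the variable with the earliest clock among those occurring in the residual formula, trying $v_x$ first. Backtracking is chronological, and no other simplification is used. The complexity $Q$ is the number of leaves visited, which equals the running time up to a polynomial factor.

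Stop-and-restart (S&R) with cut-off $q$ abandons an unfinished run at its $q$-th leaf and draws a new seed. On a given instance, its expected cost is at most
$$R_q=q/\Pr(Q\le q\mid F).$$
In particular, $R_1$ is the expected number of first descents needed to find a solution. We write
$$Q=2^{N\omega},\qquad R_1=2^{N\zeta}.$$
Here $\omega$ depends on the instance and the seed, and $\zeta$ on the instance only. "With high probability" (w.h.p.) refers to both, as $N\to\infty$ at fixed $k$ and $\alpha$.

Chao and Franco [3] showed that the first descent succeeds with probability bounded away from zero below
$$\alpha_L=\frac{2^{k-1}}k\Big(\frac{k-1}{k-2}\Big)^{k-2}.$$
Exponential lower bounds on $Q$ are known for unsatisfiable instances [4] and in part of the satisfiable phase [5,6], for example at $\alpha>2.78$ when $k=3$. They do not give the cost of restarts. Cocco and Monasson [1] predicted $\zeta<\omega$ for 3-SAT with the Generalized Unit Clause rule, from experiments and a non-rigorous calculation averaged over instances. Montanari and Zecchina [7] gave a heuristic theory of exponential cut-offs for vertex cover. Rigorous gains from restarts are known for random graph colouring in its easy phase [8] and for specially constructed formulas [9]. We know of no earlier proof of a gain in the exponentially hard phase of random $k$-SAT.

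**Theorem 1.** *For every $k\ge3$ and $K\ge1$ there is $\varepsilon>0$ with the following property. For each $\alpha\in(\alpha_L,\alpha_L+\varepsilon)$ there is $c>0$ such that, w.h.p., $F$ is satisfiable and*
$$c\le\zeta\le\omega/K .$$

A descent makes at most $N$ splits, so the cut-off of $N$ splits proposed in [1] achieves this gain too.

**Theorem 2.** *For every $k\ge3$ and $\alpha>\alpha_L$ there is $c>0$ such that, w.h.p., $\min_qR_q\le2^{-cN}Q$.*

This covers satisfiable and unsatisfiable instances. The best cut-off need not be known, since the universal schedule of Luby, Sinclair and Zuckerman [10] has expected cost $O(R\log 2R)$, where $R=\min_qR_q$.

**Theorem 3.** *If $k$ is large enough and $\ln2-\frac1{100k}\le\alpha2^{-k}\le\ln2$, then w.h.p. $\zeta\ge\omega+\frac1{500k}$.*

Instances are w.h.p. satisfiable up to $\alpha=2^k\ln2-O(k)$ [11], hence on nearly all of this interval. The inequality $\zeta<\omega$ is therefore not a general law of the hard satisfiable phase.

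The mechanism behind Theorem 1 is as follows. A descent fails only by guessing wrongly a variable whose value is already implied. If DPLL is fast, unit propagation would soon have found almost every such value, so each variable is at risk for a short time only. Near $\alpha_L$, most variables turn out to be essentially never at risk. DPLL, by contrast, pays a factor of two for each irrelevant split made while an error goes undetected.

We begin with the first descent. It is convenient to make the number of clauses Poisson with mean $\alpha N$. Each possible clause then occurs an independent Poisson number of times, with mean $\mu=\alpha N/(2^k\binom Nk)$. Returning to the original model multiplies upper bounds on nonnegative expectations by $O(\sqrt N)$. We let the descent also split on variables absent from the residual formula, which does not affect its success.

At step $T=0,\dots,N-1$ one variable is assigned. We then reveal the clauses formed by the literal just falsified, $k-2$ literals falsified earlier, and one literal on an unassigned variable. Each is a *demand* on that variable. These clauses have not been examined before. The numbers $\xi_T$ of demands are therefore independent Poisson variables, with means
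$$\lambda_T=2\mu(N-T-1)\binom T{k-2}=\lambda(T/N)+O(1/N),$$
$$\lambda(u)=\alpha k(k-1)2^{1-k}u^{k-2}(1-u).$$
Each demand falls on a uniform unassigned literal, and a given variable receives $O(1/N)$ demands per step on average. The maximum of $\lambda$ is $\alpha/\alpha_L$, attained at a single point.

An unassigned variable with a demand is *pending*. At each step we assign the pending variable of lowest index according to its first demand, or split if none is pending. This defines the process beyond contradictions. A *round* is a split together with the steps preceding the next split. A *collision* is any demand on a variable after its first.

Let $X$ be the number of collisions. The signs of the demands are independent of the variables they fall on, and the descent succeeds exactly when every collision agrees with the first demand. Hence
$$\Pr(Q=1)=\mathbb E\,2^{-X}.\tag1$$

**Lemma 1.** *If $\alpha>\alpha_L$, then $\Pr(Q=1)\le e^{-\Omega(N)}$.*

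*Proof.* Choose $0<\delta<1$ and an interval $[u,u+2d]\subset(0,1)$ on which $\lambda\ge1+2\delta$, and put $\gamma=\delta d/4$. Except with exponentially small probability, the $dN$ steps following step $uN$ produce at least $(1+\delta)dN$ demands. So either $\gamma N$ collisions occur, or $2\gamma N$ variables are left pending.

In the second case at least $\gamma N$ variables are pending during each of the next $\gamma N$ steps. The ensuing number of collisions dominates a Poisson variable of mean $(\gamma^2-o(1))N$. Thus $X\ge\gamma^2N/2$ except with exponentially small probability, and (1) applies. ∎

**Lemma 2.** *For every $w\in(0,1)$ there are $s,\varepsilon,c>0$ such that, for $\alpha\le\alpha_L+\varepsilon$, the rounds of size greater than $s$ contain $wN$ variables or more with probability $O(e^{-cN})$.*

*Proof.* Choose $\delta>0$ such that, at $\alpha_L$, $\lambda\le1-6\delta$ outside an interval of length $w/2$. If $\alpha\le(1+\delta)\alpha_L$, every set $I$ of at least $wN$ steps has $\sum_I\lambda_T\le(1-2\delta)|I|$ for large $N$. By Chernoff's bound,
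$$\Pr\Big(\sum_I\xi_T\ge(1-\delta)|I|\Big)\le e^{-\delta^2wN/2}.$$
A round of size $m$ produces at least $m-1$ demands. So for $s\ge1/\delta$ the set $I$ of steps in rounds of size greater than $s$ has $\sum_I\xi_T\ge(1-\delta)|I|$. This set is a union of at most $N/s$ intervals, and there are at most $e^{\delta^2wN/4}$ such unions when $s$ is large. ∎

Restarts act on a fixed instance, so we also need a lower bound on the success probability that is not an average over $F$. Write $F|\rho$ for the residual formula under a partial assignment $\rho$. Call $\rho$ *closed* if $F|\rho$ has no empty or unit clause. By Hall's theorem, a formula is satisfiable if any $j$ of its clauses involve at least $j$ variables.

**Lemma 3.** *For every $\eta>0$ there is $\varepsilon>0$ such that w.h.p. $\zeta\le\eta$ when $\alpha_L\le\alpha\le\alpha_L+\varepsilon$.*

*Proof.* We construct a modified descent that almost always succeeds, and then bound the cost of imitating it. Its repair step is a variant of the limited backtracking of Frieze and Suen [12].

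*Removing the excess clauses.* Mark clauses independently so that the unmarked ones have ratio $\alpha_L-\varepsilon$. Except with exponentially small probability, the set $S_0$ of variables in marked clauses has size at most $3k\varepsilon N$. Starting from $S=S_0$, and as long as some clause has exactly $k-1$ variables in $S$, add its last variable to $S$.

Put $m=\lfloor2j/3\rfloor+1$. The expected number of $j$-sets of variables containing at least $m$ clauses is at most
$$\binom Nj\frac{(\alpha N(j/N)^k)^m}{m!}\le C^j(j/N)^{2m-j},$$
where $C$ is a constant. For a small constant $\gamma$, the sum over $3\le j\le\gamma N$ is $O(1/N)$.

Suppose no such set exists and $\varepsilon$ is small. Each added variable brings a new clause inside $S$, so $|S|\le3|S_0|$. By Hall's theorem some assignment $\rho^0$ of $S$ satisfies the clauses inside $S$, and it is closed. Clauses with at least two variables outside $S$ are unmarked and unexamined. From $\rho^0$ on, the demands thus have means $\lambda_T\le1-\delta$ for some $\delta>0$.

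*Repairing collisions.* Let $b=\lceil\ln^2N\rceil$, and run a round from the current closed assignment $\rho$. It produces $b$ demands or more with probability smaller than any power of $N$; in that case we give up. Below that number, each step causes a collision with probability $O(b/N)$, and two with probability $O(b^2/N^2)$.

A round without collision is kept. A round with a collision, which has probability $O(b^2/N)$, is undone. We then reveal all clauses of $F|\rho$ lying inside its variable set $Y$. We give up if there were two collisions, or if a new clause is found. The latter has conditional probability $O(b^2/N)$, so these two events cost $O(b^4/N^2)$ per round.

Otherwise $Y$ contains $|Y|-1$ clauses that were first demands, and one more clause. Any $j\ge1$ of the former involve at least $j+1$ variables: the $j$ demanded ones, and the one whose assignment produced the earliest of these demands. By Hall's theorem we can reassign $Y$ so as to satisfy all $|Y|$ clauses.

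Now reveal the resulting unit clauses and propagate, giving up at any collision. Each possible new unit clause is either unexamined, or was found absent during the undone round. Each unassigned variable therefore receives an independent Poisson number of them, of mean $O(b/N)$. Except with superpolynomially small probability, there are at most $b^2$ of them and propagation ends within $b^3$ steps. A collision has probability $O(b^6/N)$. Afterwards, clauses with two unassigned variables are still unexamined, and we continue.

Summing over at most $N$ rounds, the procedure finds a solution with at most $b^3$ repairs, with probability $1-N^{-1+o(1)}$. This survives the factor $O(\sqrt N)$. So w.h.p. its success probability given $F$ and $\rho^0$ is at least $1/2$.

*Comparison.* Fix $F$, and let $p(\rho)$ be the success probability of the ordinary descent from $\rho$. Its splits are uniform literals, and $p(\rho)$ is the average of $p$ after one round. A repaired state $\rho'$ is obtained from $\rho$ by propagating at most $b$ literals, so $p(\rho)\ge(2N)^{-b}p(\rho')$.

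Put $\Lambda=N(2N)^b$. Along the modified descent consider $p(\rho)\Lambda^{-\#\text{repairs}}$, set to zero on giving up. Its expectation grows by a factor of at most $1+1/N$ per round. Hence $p(\rho^0)\ge\Lambda^{-b^3}/(2e)=e^{-o(N)}$.

Finally, a seed puts $S$ first, with the values of $\rho^0$, with probability $2^{-|S|}/\binom N{|S|}$. Thus $\zeta=O(\varepsilon\log(1/\varepsilon))$. ∎

We now turn to the complete search tree. Fix an upper bound $\bar\alpha$ on the ratio. The constants in (a)–(c) below and in Lemma 5 are uniform over $\alpha\in[\alpha_L,\bar\alpha]$.

Two variables are adjacent if they share a clause, and $V_r(x)$ is the ball of radius $r$ around $x$. Call $x$ *$r$-acyclic* if the incidence graph of the clauses meeting $V_r(x)$ has no cycle. A clause is *isolated* if its variables occur nowhere else. Fix $H$ with $k(k-1)\bar\alpha e^{-H}<1$, and call $x$ *late* if $t_x\ge H$. We use three standard properties of sparse random hypergraphs.

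**(a)** For fixed $r$, w.h.p. all but $o(N)$ variables are $r$-acyclic. For every $r$ and $w>0$ there is $D$ such that, w.h.p., $|V_r(x)|\le D$ for all but $wN$ variables.

**(b)** The incidence graph between late variables and clauses containing at least two of them is subcritical. W.h.p. no component has two cycles, and the components with a cycle contain $o(N)$ variables.

**(c)** There are w.h.p. $(\alpha e^{-k^2\alpha}+o(1))N$ isolated clauses. By the Glivenko–Cantelli theorem there is then $\kappa>0$ such that the following holds w.h.p. for each fixed $\ell\in(0,1]$. Every interval $(t,t+\ell)$ with $t\le H$ contains the earliest clock of at least $\kappa\ell N$ isolated clauses, and no interval of length $\ell$ contains more than $2\ell N$ clocks.

By (b) and Hall's theorem,
$$F|\rho\text{ is satisfiable if }\rho\text{ is closed and only late variables occur in }F|\rho.\tag2$$

We shall also use *tree propagation*. Add one literal to a closed assignment $\rho$ and propagate. The newly assigned variables are connected through the clauses used. As long as the clauses meeting them form no cycle, no clause has two newly falsified literals. So only 2-clauses of $F|\rho$ are used, and no contradiction occurs.

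Suppose that $F$ is satisfiable. Go through the variables in clock order, giving each its preferred value whenever some solution agrees with this and the earlier choices, and the other value otherwise. This produces a solution $\sigma$. Let $\rho_t$ be the closure under unit propagation of the values $\sigma(y)$ with $t_y<t$. Up to variables absent from the residual formula, the $\rho_t$ are the nodes of the final branch of DPLL.

Let $a_x$ be the time at which $x$ is assigned, so that $x$ is unassigned in $\rho_t$ exactly when $t\le a_x$. We use the following terms.

- The variable $x$ is a *split* if $a_x=t_x$. Its *round* consists of the variables assigned at that time.
- An unassigned variable is *frozen* at time $t$ if it takes the same value in all solutions of $F|\rho_t$.
- A split with $v_x\ne\sigma(x)$ is a *mistake*. It is necessarily frozen, and DPLL explores the whole subtree under its wrong value.

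Let $Z$ be the number of splits $x$ that are frozen at time $t_x$. It controls the cost of restarts through an identity familiar from the analysis of the PPSZ algorithm [13].

**Lemma 4.** *If $F$ is satisfiable and the event $\mathcal E$ depends only on $F$, the clocks and $\sigma$, then*
$$\Pr(Z\le z,\ \mathcal E\mid F)\le2^z\Pr(Q=1,\ \mathcal E\mid F).$$

*Proof.* Fix the clocks. A solution determines its splits, say $d$ of them, and which $Z$ of these are frozen. It is the outcome $\sigma$ with probability $2^{-(d-Z)}$, and it is reached without mistake with probability $2^{-d}$. ∎

Next we show that long implication chains are scarce along the final branch. Call $x$ *$r$-sensitive* at time $t$ if the 2-clauses of $F|\rho_t$ contain a chain $l_0\to l_1\to\dots\to l_r$ on distinct variables, with $l_0$ a literal of $x$. If $x$ is unassigned, $r$-acyclic and not $r$-sensitive, then each of its literals propagates without contradiction and within $V_{r-1}(x)$.

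We will use the following martingale estimate. Fix $F$, and reveal $(t_y,v_y)$ at time $t_y$. Let $f_t(y,v)\in[0,m]$ be determined by what is revealed before $t$. Since clocks ring at rate one,
$$\sum_yf_{t_y}(y,v_y)=\int_0^\infty\sum_{y:\,t_y\ge t}\frac{f_t(y,0)+f_t(y,1)}2\,dt+\Delta,\qquad\mathbb E\Delta^2\le m^2N.\tag3$$
Indeed, $\Delta$ is the limit of a compensated jump martingale with at most $N$ jumps, each of size at most $m$.

**Lemma 5.** *For every $w>0$ there is $r$ such that, w.h.p., if $F$ is satisfiable then*
$$\int_0^{H+1}\#\{x:\ x\text{ is }r\text{-sensitive at time }t\}\,dt\le wN .$$

*Proof.* Call a literal $l$ on an unassigned variable *viable* if some solution of $F|\rho_t$ satisfies it. Let $A_t(l)$ be the set of variables assigned by propagating $l$. A viable preferred literal is adopted when its clock rings, and rounds are disjoint. So (3) gives, for fixed $m$ and w.h.p.,
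$$\int_0^\infty\sum_{l\text{ viable}}\min(|A_t(l)|,m)\,dt\le3N.\tag4$$

Take an integer $j\ge12/w$. By (a), choose $D$ such that $|V_{2j}(x)|\le D$ for all but $wN/(2H+2)$ variables, and set the exceptions aside. Every ball of radius $j$ contains at most $D$ of the remaining variables. Put $m=Dj$ and $r=j+m$.

Each remaining $r$-sensitive $x$, with chain $l_0,\dots,l_r$, distributes a charge $j$ as follows.

- If $l_j$ is viable, it receives the whole charge. In this case $|A_t(l_j)|>m$.
- Otherwise $\neg l_j,\dots,\neg l_1$ are all viable, and each propagates to $x$. Each receives charge one.

Under either rule a literal $l$ receives at most $\min(|A_t(l)|,m)$ in total. By (4), the remaining variables contribute at most $6N/j\le wN/2$ to the integral. The exceptions contribute at most $wN/2$. ∎

We can now relate $Z$ to $Q$. Fix $\ell\in(0,1]$. A *trap* is a pair $(x,t)$ with $t<H$ such that $x$ is unassigned and frozen at time $t$. A *witness* for this trap is a closed assignment that extends $\rho_t$, gives $x$ the wrong value, and assigns every variable with clock below $t+\ell$.

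A trap is *deep* if it has a witness, and *shallow* otherwise. A mistake $x$ is deep if $(x,t_x)$ is a deep trap. Let $U$ be the number of variables $x$ that have a shallow trap $(x,t)$ with $t>a_x-\ell$.

**Lemma 6.** *For fixed $\ell\in(0,1]$, w.h.p., if $F$ is satisfiable and $Q<2^{\kappa\ell N}$, then $Z\le\ell U+o(N)$.*

*Proof.* Measure a set of traps by summing, over $x$, the Lebesgue measure in $t$. By (3), the number of frozen splits before time $H$ equals the measure of all traps, up to $o(N)$. By tree propagation and (2), a later frozen split lies in a component of (b) that has a cycle. There are $o(N)$ of those. It remains to bound the measure of the traps.

*There is no deep mistake.* Suppose there is one at time $t$. The subtree under its wrong value contains no solution and is explored entirely. Descend in it by following the witness outside the isolated clauses, and by making arbitrary choices inside them. Splits with clock below $t+\ell$ then cause no contradiction. Each isolated clause whose earliest clock lies in $(t,t+\ell)$ contributes a split at which both choices are open. By (c), $Q\ge2^{\kappa\ell N}$, contrary to the assumption.

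*Deep traps have measure $o(N)$.* Let $J$ be their measure. Take a seed without deep mistakes and a deep trap $(x,t)$. Replace $t_x$ by $t$, and $v_x$ by the wrong value. Since $x$ was already frozen, $\sigma$ is unchanged, and so is the set of solutions extending each $\rho_u$. The assignments $\rho_u$ are unchanged for $u\le t$ and can only grow for $u>t$.

In the new seed, $x$ is a deep mistake. It is the only one. Any other would have been a mistake in the old seed, and its witness would have been a witness there too, because the clock of $x$ has only moved earlier.

Resampling $(t_x,v_x)$ preserves the law of the seed. It produces the pair above with density $e^{-t}/2\ge e^{-H}/2$. Hence
$$\tfrac12e^{-H}\,\mathbb E[J;\text{ no deep mistake}\mid F]\le\sum_x\Pr(x\text{ is the only deep mistake}\mid F)\le1,$$
and Markov's inequality applies.

*Shallow traps have measure at most $\ell U+o(N)$.* Those with $t>a_x-\ell$ have measure at most $\ell U$. For any other, $x$ is unassigned in $\rho_{t+\ell}$. If $x$ were $r$-acyclic and not $r$-sensitive at time $t+\ell$, propagating its wrong value from $\rho_{t+\ell}$ would give a witness. By (a) and Lemma 5, with $w$ arbitrarily small, these traps have measure $o(N)$. ∎

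The trivial bound $U\le N$ already has a consequence that we need. For every $\alpha>\alpha_L$ there is $c_0\in(0,1)$ such that
$$Q\ge2^{c_0N}\quad\text{w.h.p.}\tag5$$
Indeed, by Lemmas 6, 4 and 1, the probability that $F$ is satisfiable and $Q<2^{\kappa\ell N}$ is at most $2^{2\ell N}\Pr(Q=1)+o(1)$. This tends to zero for small $\ell$. For unsatisfiable instances, (5) follows from the theorem of Chvátal and Szemerédi [4]: at any fixed ratio there is $c>0$ such that w.h.p. $F$ has no resolution refutation of size below $2^{cN}$.

Near $\alpha_L$ the trivial bound is far from sharp. If $x$ is assigned in a small round, the wrong value of $x$ can be accommodated by reversing the split of that round.

**Lemma 7.** *For every $w\in(0,1)$ there are $\varepsilon,\ell_0>0$ with the following property. For fixed $\alpha\in[\alpha_L,\alpha_L+\varepsilon]$ and $0<\ell\le\ell_0$, w.h.p., if $F$ is satisfiable and $Z\le2\ell N$, then $U\le8wN$.*

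*Proof.* Choose constants in the following order. Each bound on the size of a ball is required for all but $wN$ variables, as in (a).

- Take $s_1$ from Lemma 2 for $w$, and then a bound $D_1$ on $|V_{2s_1}(x)|$.
- Take $r\ge s_1$ from Lemma 5 for $w/D_1$, and then a bound $D_2$ on $|V_{2r}(x)|$.
- Take $s_2$ from Lemma 2 for $w/D_2$, put $r'=r+s_2$, and take a bound $D_3$ on $|V_{2r'}(x)|$.

Let $\varepsilon$ and $c$ suit both uses of Lemma 2, and take $\ell_0\le\min(c/2,\,w/D_3^2)$. When $Q=1$, the rounds of the final branch are those of the first descent. By Lemma 4, both bounds on large rounds therefore hold w.h.p. for the final branch on the event $Z\le2\ell N$.

Only variables with $a_x<H+1$ can count towards $U$. From these, discard five classes in turn.

1. *Variables that are not $r$-acyclic, or that violate one of the three size bounds.* There are at most $3wN+o(N)$.
2. *Variables in rounds of size greater than $s_1$.* There are at most $wN$.
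3. *Variables $x$ such that $V_r(x)$ meets a round of size greater than $s_2$.* Each variable of such a round accounts for at most $D_2$ of them, so there are at most $wN$.
4. *Variables that are $r$-sensitive at time $a_x$.* The split of the round of $x$ lies in $V_{s_1}(x)$. Apply (3) with $f_t(y,v)$ equal, for $t<H+1$, to the number of $r$-sensitive $x\in V_{s_1}(y)$ with $|V_{2s_1}(x)|\le D_1$, and to zero afterwards. By Lemma 5 the class has size at most $wN+o(N)$.
5. *Variables $x$ such that two clocks in $V_{r'}(x)$ differ by less than $\ell$.* Given $F$, this has probability at most $D_3^2\ell\le w$, and is independent of all but $D_3$ of the corresponding events. By Chebyshev's inequality there are at most $wN+o(N)$.

Fewer than $8wN$ variables are discarded. Let $x$ be a remaining variable, put $a=a_x$, and let $(x,t)$ be a trap with $a-\ell<t\le a$. We construct a witness.

Let $Y$ be the round of $x$ and $y$ its split. Then $Y\subset V_{r-1}(x)$. By tree propagation, $F|\rho_a$ contains an implication chain from the true literal of $y$ to that of $x$, of length zero if $y=x$. Let $B$ be the set of literals obtained by propagating the wrong value of $x$ from $\rho_a$. Since $x$ is not in class 4, $\rho_a\cup B$ is closed and $B$ lies in $V_{r-1}(x)$. By contraposition along the chain, $B$ assigns $y$.

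Since $x$ is in neither class 3 nor class 5, no variable of $V_r(x)$ is assigned during $(a,a+\ell)$. Form $\rho^*$ from $\rho_{t+\ell}$ by unassigning $Y$ and adding $B$. On $V_r(x)$ it agrees with $\rho_a\cup B$, and outside $V_{r-1}(x)$ it agrees with $\rho_{t+\ell}$. Every clause lies inside $V_r(x)$ or avoids $V_{r-1}(x)$, so $\rho^*$ is closed.

Moreover, $\rho^*$ extends $\rho_t$ and gives $x$ the wrong value. It assigns every variable with clock below $t+\ell$, because it assigns $y$ and the other clocks of $Y$ are at least $a+\ell$. The trap is therefore deep. ∎

We are now in a position to compare S&R with backtracking.

**Proof of Theorem 1.** Take $\bar\alpha=2\alpha_L$, assume $\kappa\le1$, and apply Lemma 7 with $w=\kappa/(64K)$. By Lemma 3 we may decrease $\varepsilon$ so that w.h.p. $\zeta\le\kappa\ell_0/K$. In particular $F$ is satisfiable. For fixed $\alpha>\alpha_L$, Lemma 1 and Markov's inequality give $c>0$ with $\zeta\ge c$ w.h.p.

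Lemmas 6 and 7 hold simultaneously for the finitely many values $\ell=2^{-i}\ell_0$, $i\ge0$, that are at least $Kc/\kappa$. One of these satisfies $K\zeta\le\kappa\ell<2K\zeta$.

Suppose that $\omega<K\zeta$. Then $Q<2^{\kappa\ell N}$, so Lemma 6 gives $Z\le2\ell N$. Lemma 7 and a second use of Lemma 6 give
$$Z\le8w\ell N+o(N)\le\zeta N/4+o(N)\le\zeta N/2 .$$
But Lemma 4 shows that
$$\Pr(Z\le\zeta N/2\mid F)\le2^{\zeta N/2}\,2^{-\zeta N}\le2^{-cN/2}.$$
Hence w.h.p. $\omega\ge K\zeta$. ∎

Further from $\alpha_L$ we allow longer runs, and trade the rarity of a run against the size of its tree, as proposed in [7]. A bias of strength $\theta$ in the seed will cost $e^{O(\theta^2)N}$ in probability and save $e^{\Omega(\theta)N}$ in complexity.

**Proof of Theorem 2.** Put $\ell=c_0/8$ and $\beta=\kappa\ell/2$. Call the instance and seed *good* if (b), (c) and (5) hold.

Let $F_0$ be $F$ without its isolated clauses. Each contradiction leaf $i$ of the search on $F_0$ lies in the subtree refuting some mistake. Let $\tau_i$ be the clock of that mistake, with $\tau_i=0$ if $F$ is unsatisfiable. Let $u_i\ge\tau_i$ be the clock of the last split above the leaf. By (2), $u_i<H$ unless $u_i=\tau_i$.

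The isolated clauses only replicate these leaves:
$$Q=\mathbf 1_{F\text{ satisfiable}}+\sum_i\ \prod_{C\text{ isolated}}m_C(\tau_i,u_i).\tag6$$
Here $m_C(\tau,u)\ge1$ is the number of branches created by splits on $C$ with clocks in $(\tau,u)$, its earlier splits having taken their preferred values. It is at least 2 if the earliest clock of $C$ lies in $(\tau,u)$.

Independently for each isolated clause, with probability $\theta$, add $H$ to all its clocks. This replaces its factors in (6) by 1. Let $Q'$ be the new complexity.

By (c), the terms with $u_i-\tau_i<\ell$ total at most $N2^{2\ell N}$. Every other term is multiplied in expectation by at most $(1-\theta/2)^{\kappa\ell N}\le e^{-\theta\beta N}$. For small $\theta$ and a good instance and seed, (5) therefore gives $\mathbb EQ'\le2e^{-\theta\beta N}Q$. Hence $Q'\le4e^{-\theta\beta N}Q$ with probability at least $1/2$.

Let $\delta_N\ge1/N$ tend to zero so slowly that w.h.p. $\Pr(\text{not good}\mid F)\le\delta_N/2$. Let $q=q(F)$ be the least integer with $\Pr(Q\le q\mid F)\ge\delta_N$. Then w.h.p. $Q\ge q$. With $q'=\lfloor4e^{-\theta\beta N}q\rfloor$, we also have
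$$\Pr(Q'\le q'\mid F)\ge\delta_N/4 .$$

The law of the modified seed has density
$$\prod_{C\text{ isolated}}\big(1-\theta+\theta e^{kH}\mathbf 1_{\text{all variables of }C\text{ are late}}\big)$$
with respect to the original law. Its second moment is at most $\exp(\theta^2e^{kH}N)$. By the Cauchy–Schwarz inequality,
$$\Pr(Q\le q'\mid F)\ge(\delta_N/4)^2\exp(-\theta^2e^{kH}N).$$
For fixed small $\theta\le\beta e^{-kH}/2$ we obtain, w.h.p., $R_{q'}\le64N^2e^{-\theta\beta N/2}Q$. ∎

It remains to show that first descents alone can lose. The bound (7) below is a Poisson version of the known expected size of the complete tree [14]. The point is to compare it with the success probability to accuracy better than $1/k$.

**Proof of Theorem 3.** Return to the Poisson descent. During its first $T$ steps, let $f_T$, $\Xi_T$ and $X_T$ be the numbers of splits, demands and collisions. Then
$$\Xi_T\ge T-f_T+X_T,$$
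with equality when nothing is pending. Put $h=\lambda/2$ and
$$\Sigma=\int_0^1(\ln2-h)\,du=\ln2-\alpha2^{-k}\le\frac1{100k}.$$
For large $k$ the unimodal function $h$ has maximum above 1. Let $u_0<u_1<u_2$ be the points where it first equals $1/2$, $\ln2$ and $1$. Since $h(u)\le k^2u^{k-2}$, we have $u_0\to1$ as $k\to\infty$. Put $W=\int_0^{u_1}(\ln2-h)\,du$. For large $k$ we have $W>\Sigma$, so $W$ is the maximum over $u$ of $\int_0^u(\ln2-h)$.

Consider the complete tree, in which absent variables are also split and the search continues past solutions. The complexity $Q$ is at most one plus its number of splits. The first descent visits a node of depth $f$ with probability $2^{-f}$. So the expected number of splits made with $T$ variables assigned is
$$\mathbb E[2^{f_T-X_T};\text{ nothing pending}]\le2^T\,\mathbb E2^{-\Xi_T}=\exp\sum_{i<T}(\ln2-\lambda_i/2).$$
Hence
$$\mathbb EQ\le e^{WN+o(N)}.\tag7$$

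Now define $\theta(u)$ as $\ln2$ on $[0,u_0]$, as $-\ln h(u)$ on $[u_0,u_2]$, and as 0 afterwards. Put $\theta_T=\theta(T/N)$. This sequence is nonincreasing, and $f_T-T+\Xi_T\ge0$. Summation by parts gives
$$f_N\ln2\ge\sum_T\theta_T(f_{T+1}-f_T)\ge\sum_T\theta_T(1-\xi_T).$$
By (1) and the independence of the $\xi_T$,
$$\Pr(Q=1)=\mathbb E2^{N-f_N-\Xi_N}\le\exp\sum_T\big[\ln2-\theta_T+\lambda_T(e^{\theta_T}/2-1)\big]=e^{(\Sigma-W-g)N+o(N)},\tag8$$
where
$$g=\int_{u_0}^{u_2}\big[h-1-\ln h-(\ln2-h)^+\big]\,du .$$
The integrand equals $2h-1-\ln(2h)$ for $h\le\ln2$, and $h-1-\ln h$ afterwards, so it is nonnegative. Since $0<h'/h\le k/u_0$ on $[u_0,u_2]$,
$$g\ge\frac{u_0}k\int_{1/2}^1\big[h-1-\ln h-(\ln2-h)^+\big]\frac{dh}h=\frac{u_0}k\Big[\tfrac12\ln^22-\ln2\,\ln(2\ln2)\Big].$$
The last bracket equals $0.0138\ldots$, so $g-\Sigma\ge0.003/k$ for large $k$. Apply Markov's inequality to $Q$ using (7), and to $\Pr(Q=1\mid F)$ using (8). W.h.p., $(\zeta-\omega)\ln2\ge0.003/k-o(1)$, which implies the theorem. ∎

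For the ordered rule, restarts thus give an exponential gain at every ratio above $\alpha_L$, and the right cut-off depends on the ratio. Just above $\alpha_L$, the rare linear resolutions identified by Cocco and Monasson suffice, and they divide the exponent by an arbitrarily large factor. Close to the satisfiability threshold and for large $k$, first descents are too rarely successful, and a gain requires backtracking within each run.

These statements are asymptotic, and the constants in Theorems 1 and 2 are very small. Their proofs use isolated clauses to certify wasted work, so they do not cover solvers that remove such clauses. We have not treated the Generalized Unit Clause rule. Whether $\zeta<\omega$ holds for $k=3$ all the way to the satisfiability threshold remains open.

**References**

[1] S. Cocco and R. Monasson, arXiv:cond-mat/0203012 (2002); longer version, arXiv:cond-mat/0206242 (2002).

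[2] C. P. Gomes, B. Selman, N. Crato and H. Kautz, J. Automated Reasoning **24**, 67 (2000).

[3] M.-T. Chao and J. Franco, SIAM J. Comput. **15**, 1106 (1986); Inform. Sci. **51**, 289 (1990).

[4] V. Chvátal and E. Szemerédi, J. ACM **35**, 759 (1988).

[5] D. Achlioptas, P. Beame and M. Molloy, *Exponential bounds for DPLL below the satisfiability threshold*, Proc. SODA 2004, p. 139.

[6] D. Achlioptas and R. Menchaca-Mendez, *Exponential lower bounds for DPLL algorithms on satisfiable random 3-CNF formulas*, Proc. SAT 2012.

[7] A. Montanari and R. Zecchina, arXiv:cond-mat/0112142.

[8] H. Jia and C. Moore, Proc. CP 2004; arXiv:cond-mat/0412489.

[9] C. Li, N. Fleming, M. Vinyals, T. Pitassi and V. Ganesh, arXiv:2003.02323 (2020).

[10] M. Luby, A. Sinclair and D. Zuckerman, Inform. Process. Lett. **47**, 173 (1993).

[11] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

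[12] A. Frieze and S. Suen, J. Algorithms **20**, 312 (1996).

[13] R. Paturi, P. Pudlák, M. Saks and F. Zane, J. ACM **52**, 337 (2005); D. Scheder and J. Steinberger, Proc. CCC 2017.

[14] H.-M. Méjean, H. Morel and G. Reynaud, SIAM J. Comput. **24**, 621 (1995); R. Monasson, arXiv:cs/0506069 (2005). Counting nodes by weighting a random descent is due to D. E. Knuth, Math. Comp. **29** (1975).
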